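# A SHORT PROOF OF LOCAL CONVERGENCE FOR SCALED GRADIENT DESCENT IN LATENT GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hidden variables turn the precision matrix of a Gaussian graphical model into the difference of a sparse and a low-rank matrix. A recent theorem shows that scaled gradient descent with hard thresholding recovers both parts locally, up to statistical error, at a linear rate independent of the latent eigenvalues. We prove this theorem, with all its conclusions and original constants, from two short lemmas. The identity $L=LL^\dagger L$ puts every remainder caused by the rank constraint into one form, which a single Cauchy–Schwarz inequality controls. One descent inequality then gives both acceptance by the line search and contraction under noise. The argument needs no adapted bases, tangent lifts, factor alignment, or subspace perturbation bounds. It also improves the contraction gap from quadratic to linear in the ratio of transversality to likelihood conditioning.

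## 1 INTRODUCTION

A Gaussian graphical model records conditional independence through the zeros of a precision matrix (Dempster, 1972). When a few variables are hidden, the precision of the observed ones becomes

$$\Theta^\star=S^\star-L^\star, \tag{1}$$

where $S^\star$ is sparse and $L^\star\succeq0$ has low rank. Chandrasekaran et al. (2012) estimate this pair by convex optimization. Xu et al. (2017) factor the low-rank part and alternate gradient steps with hard thresholding.

Factored gradient methods slow down when the nonzero eigenvalues of $L^\star$ are widely spread. Scaled gradient descent (ScaledGD) corrects this with the inverse Gram matrix of the factor. Tong et al. (2021) analyze it through a weighted distance between optimally aligned factors, and Li and Huang (2026) use their local theory to reach optimal sample complexity in matrix sensing. Zhang et al. (2023) instead track function values and prove gradient dominance in a local norm on factors. Olikier et al. (2023) observe that scaled partial gradients correspond to orthogonal projections of the matrix gradient, a viewpoint we use throughout.

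For model (1), the analysis must also handle a moving sparse block, sampling noise, and positive definiteness. Theorem 1 of Anonymous (2026), which we call the source paper, does this. Its proof is the only earlier one we know. It uses four geometric lemmas, including a Schur-complement calculation and a lift of tangent matrices to factor space, followed by a five-stage analysis of one iteration.

We keep that paper's potential function, gradient energy, thresholding and score estimates, and sublevel-set induction. The underlying scheme is the gradient-dominance method of Polyak (1963); see also Karimi et al. (2016). Two other ingredients have clear precedents. The quadratic bound on the normal part of a difference of rank-$r$ matrices appears in Wei et al. (2016, Lemma 4.1), where it is derived from subspace perturbation bounds. We read it off an elementary identity, for which we claim no priority. Our completion of the square for inexact gradients is that of Friedlander and Schmidt (2012, Lemma 2.1); see also Ajalloeian and Stich (2020). None of these results is used as a black box.

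Our contributions are:

1. We prove the source theorem in full (Theorem 1) from a two-sided bound on the likelihood gap and a one-step descent lemma.
2. The same proof gives a faster rate, a smaller error floor, and a larger admissible noise level (Corollary 2).
3. Reweighting one inner product covers unequal base steps, which the source theorem excludes (Corollary 3).

**Organization and notation.** Section 2 describes the algorithm, Section 3 states the theorem, and Section 4 gives the two consequences. Appendices A–C contain the whole proof of the theorem. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\dagger$ for the Moore–Penrose inverse. Eigenvalues are listed from largest to smallest.

## 2 THE ESTIMATOR AND ALGORITHM

### 2.1 Likelihood and factorization

Let $\Sigma^\star=(\Theta^\star)^{-1}\in\mathbb R^{p\times p}$, and let $\widehat\Sigma$ be the sample covariance. For $\Theta\succ0$, the empirical and population losses are

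$$\ell_n(\Theta)=-\log\det\Theta+\langle\widehat\Sigma,\Theta\rangle,\qquad \ell(\Theta)=-\log\det\Theta+\langle\Sigma^\star,\Theta\rangle. \tag{2}$$

Write $L^\star=B^\star B^{\star\top}$, where $B^\star\in\mathbb R^{p\times r_\star}$ has rank $r_\star\ge1$. The algorithm works with pairs $(S,B)$, where $S$ is symmetric and $B\in\mathbb R^{p\times r_\star}$. Such a pair determines $L=BB^\top$ and $\Theta=S-L$. For even $s$, the map $\mathcal H_s$ keeps the diagonal and the $s/2$ off-diagonal symmetric pairs of largest modulus, and sets the other entries to zero.

### 2.2 Scaled updates and line search

The following is Algorithm 2 of the source paper.

**Algorithm (ScaledGD with thresholding).** Fix steps $\eta_S,\eta_B>0$, an even budget $s$, a margin $\underline\theta>0$, and $\beta\in(0,1)$. The starting pair must have a full-column-rank factor, at most $s$ nonzero off-diagonal entries in $S_0$, and $\Theta_0\succeq2\underline\theta I$. From the current pair $(S,B)$:

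1. Compute $H=B^\top B$ and $G_n=\widehat\Sigma-\Theta^{-1}$.
2. For $\tau=1,\beta,\beta^2,\ldots$, form the trial
$$S^+=\mathcal H_s(S-\tau\eta_SG_n),\qquad B^+=B+2\tau\eta_BG_nBH^{-1}. \tag{3}$$
3. Move to the first trial for which $B^+$ has full column rank, $\Theta^+\succeq\underline\theta I$, and
$$\ell_n(\Theta^+)\le\ell_n(\Theta)-\frac1{4\tau}\left(\frac{\|S^+-S\|^2}{\eta_S}+\frac{\|(B^+-B)H^{1/2}\|^2}{\eta_B}\right). \tag{4}$$

## 3 LOCAL CONVERGENCE INDEPENDENT OF THE LATENT SPECTRUM

### 3.1 Assumptions and error measures

Let $\Omega$ be the off-diagonal support of $S^\star$, and put

$$s_\star=|\Omega|,\qquad \beta_{\min}=\min_{(i,j)\in\Omega}|S^\star_{ij}|,\qquad \sigma_\star=\lambda_{r_\star}(L^\star),$$

with $\beta_{\min}=\infty$ if $\Omega$ is empty. Let $\mathcal P_\Omega$ be the orthogonal projection onto the space $\mathcal M_\Omega$ of symmetric matrices supported on $\Omega$ and the diagonal.

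The latent tangent space is $\mathcal T_\star=\{B^\star Y^\top+YB^{\star\top}:Y\in\mathbb R^{p\times r_\star}\}$. If $P_\star$ projects onto the range of $L^\star$ and $P_\star^\perp=I-P_\star$, then the orthogonal projection of a symmetric matrix $X$ onto this space is $\mathcal P_{\mathcal T_\star}X=X-P_\star^\perp XP_\star^\perp$.

**Assumption 1 (Conditioning).** $mI\preceq\Theta^\star\preceq MI$, where $0<m\le M$.

**Assumption 2 (Transversality).** For some $\gamma_\star\in(0,1]$, every symmetric $X$ satisfies $\|\mathcal P_\Omega\mathcal P_{\mathcal T_\star}X\|\le(1-\gamma_\star)\|X\|$.

The matrix error and likelihood gap of a pair are

$$d^2=\|S-S^\star\|^2+\|L-L^\star\|^2,\qquad \Psi=\ell(\Theta)-\ell(\Theta^\star). \tag{5}$$

A subscript $t$ refers to the $t$-th iterate. With $E=\widehat\Sigma-\Sigma^\star$, the noise level is

$$\zeta=\sqrt{s_\star+p}\,\max_{i,j}|E_{ij}|+2\sqrt{r_\star}\,\|E\|_{\rm op}. \tag{6}$$

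We use the constants of the source paper, writing $K$ for its $\mathsf L$:

$$\mu=\frac1{4M^2},\qquad K=\frac4{m^2},\qquad a_0=\frac{\mu\gamma_\star}8,\qquad \omega=\frac{a_0^2}{2K}, \tag{7}$$

$$0<R\le\min\left\{\frac{\sigma_\star}8,\frac m{4\sqrt2},\frac{\beta_{\min}}4,\frac{\sqrt{\gamma_\star}\sigma_\star}8,\frac{\mu\gamma_\star\sigma_\star}{16\sqrt2K}\right\},\qquad \zeta_0=R\min\left\{K,\sqrt{\frac{\omega a_0}8}\right\}. \tag{8}$$

### 3.2 Convergence guarantee

**Theorem 1 (Local convergence; Anonymous, 2026).** *Under Assumptions 1–2, run the algorithm with $s=s_\star$, $\underline\theta=m/4$, and $\eta_S=\eta_B=\eta\in(0,1/(72K)]$. Assume $\zeta\le\zeta_0$, $S_0\in\mathcal M_\Omega$, $\operatorname{rank}B_0=r_\star$, and*

$$d_0\le R/2,\qquad \Psi_0\le a_0R^2/4. \tag{9}$$

*Then the line search always accepts $\tau=1$. Every $S_t$ has the signed off-diagonal support of $S^\star$, and $\operatorname{rank}B_t=r_\star$, $d_t\le R/2$, and $\Theta_t\succeq3mI/4$. Moreover, $\rho=1-\eta\omega$ lies in $(0,1)$, and for all $t\ge0$,*

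$$\Psi_t\le\rho^t\Psi_0+\frac2\omega(1-\rho^t)\zeta^2, \tag{10}$$

$$d_t^2\le\frac K{a_0}\rho^td_0^2+\frac2{\omega a_0}\zeta^2. \tag{11}$$

*In particular, the rate and the coefficients are functions of $(m,M,\gamma_\star,\eta)$ alone.*

The rank constraint produces a remainder in three places: in transversality, in gradient dominance, and in the update of $BB^\top$. Up to sign, each remainder is exactly $Y^\top L^\dagger Y$ or $Y^\top L^{\star\dagger}Y$ for a suitable $Y$, so one estimate controls all three. What remains is the usual calculation for an inexact gradient step, which gives

$$\Psi_{t+1}\le(1-2\eta a_0)\Psi_t+\frac\eta2\zeta^2. \tag{12}$$

## 4 RATE AND STEP-SIZE CONSEQUENCES

Recursion (12) is stronger than Theorem 1 requires.

**Corollary 2 (Sharper bounds).** *Theorem 1 holds under the weaker noise condition $\zeta\le a_0R$. Furthermore, with $\bar\rho=1-2\eta a_0$,*

$$\Psi_t\le\bar\rho^{\,t}\Psi_0+(1-\bar\rho^{\,t})\frac{\zeta^2}{4a_0},\qquad d_t^2\le\frac K{2a_0}\bar\rho^{\,t}d_0^2+\frac{\zeta^2}{8a_0^2}. \tag{13}$$

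Put $\kappa=K/\mu$. At $\eta=1/(72K)$, the contraction gap improves from $\gamma_\star^2/(9216\kappa^2)$ to $\gamma_\star/(288\kappa)$. Linear dependence on the conditioning of the loss was known for purely low-rank problems (Tong et al., 2021).

**Corollary 3 (Unequal steps).** *Let $\eta_-=\min\{\eta_S,\eta_B\}$ and $\eta=\max\{\eta_S,\eta_B\}$. In Theorem 1, replace the step and noise conditions by $0<\eta_-\le\eta\le1/(72K)$ and $\zeta\le a_0R\sqrt{\eta_-/\eta}$. Then the conclusions on acceptance, support, rank, radius, and positive definiteness still hold, and*

$$\Psi_{t+1}\le(1-2\eta_-a_0)\Psi_t+\frac\eta2\zeta^2.$$

## 5 CONCLUSION AND DISCUSSION

The local theorem follows from two lemmas and a short induction. The table lists the steps of the earlier proof that are removed or merged.

| Task | Source paper | This paper |
|---|---|---|
| Normal part of $L-L^\star$ | Adapted bases, block elimination, and a rank count (Lemma 6) | $L=LL^\dagger L$ |
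| Gradient dominance | QR-based tangent lift and dual factor norms (Lemmas 8–9) | Strong convexity and Cauchy–Schwarz, with no lift |
| Rank of the trial | Singular-value estimate along a curve of factors (C.3) | Automatic from $d^+\le R$ |
| Acceptance and contraction | Two descent estimates and a chain of Young inequalities (C.4–C.5) | One inequality, (21) |

The scope is that of the source theorem. The rank is known, the starting pair is close to the truth and has the correct support, and the radius depends on $\sigma_\star$. Since the statement is unchanged, that paper's initialization and concentration results combine with it as before.

## A NOTATION AND CONSTANTS

Put $\sigma=\sigma_\star-R\ge7\sigma_\star/8$. By (7), $\omega\le a_0\le\gamma_\star K\le K$. The last bound on $R$ in (8) reads $2KR\le a_0\sigma_\star/\sqrt2$. Hence the hypotheses of Theorem 1 imply

$$\sqrt2R\le m/4,\qquad R\le\beta_{\min}/4,\qquad 2KR\le a_0\sigma,\qquad \zeta\le a_0R. \tag{14}$$

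These are the only restrictions on $R$ and $\zeta$ used below.

For a pair $(S,B)$, write $A=S-S^\star$, $D=L-L^\star$, and $G=\nabla\ell(\Theta)$. Thus $\Theta-\Theta^\star=A-D$ and $G_n=G+E$. Let $P$ project onto the range of $L$, and let $P^\perp=I-P$. On symmetric matrices, define the positive semidefinite form

$$\langle X,Y\rangle_P=\langle\mathcal P_\Omega X,\mathcal P_\Omega Y\rangle+4\langle PX,PY\rangle. \tag{15}$$

Its seminorm satisfies $\|X\|_P\le3\|X\|$. Also $\|E\|_P\le\zeta$, because $\mathcal P_\Omega$ keeps $s_\star+p$ entries and $P$ has rank at most $r_\star$.

Call a pair *local* if $S\in\mathcal M_\Omega$ and $d\le R$. Every local pair, including $(S^\star,B^\star)$, has the following properties.

**Rank.** Weyl's inequality gives $\lambda_{r_\star}(L)\ge\sigma>0$. Thus $B$ has full column rank and $\|L^\dagger\|_{\rm op}\le1/\sigma$. By Cauchy–Schwarz, for all $X,Y\in\mathbb R^{p\times p}$,

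$$|\langle X,Y^\top L^\dagger Y\rangle|=|\langle YX,L^\dagger Y\rangle|\le\frac{\|X\|_{\rm op}}\sigma\|Y\|^2. \tag{16}$$

**Curvature.** Since $\|A-D\|\le\sqrt2d\le m/4$, we have $3mI/4\preceq\Theta\preceq2MI$. On this convex set, the common Hessian $X\mapsto\Theta^{-1}X\Theta^{-1}$ of $\ell$ and $\ell_n$ has spectrum in $[\mu,K]$. Since $\nabla\ell(\Theta^\star)=0$ and $\|E\|_{\rm op}\le\zeta/2\le KR/2$, it follows that

$$\Psi\le Kd^2,\qquad \|G\|\le\sqrt2Kd,\qquad \max\{\|G\|_{\rm op},\|G_n\|_{\rm op}\}\le2KR\le a_0\sigma. \tag{17}$$

## B PROOFS OF SUPPORTING LEMMAS

### B.1 The likelihood gap

**Lemma 4 (Two-sided gap bound).** *Every local pair satisfies*

$$2a_0d^2\le\Psi\le\frac{\|G\|_P^2}{4a_0}.$$

*Proof.* The relations $DP_\star^\perp=LP_\star^\perp$ and $L=LL^\dagger L$ give the first identity below. Exchanging $L$ and $L^\star$ gives the second:

$$P_\star^\perp DP_\star^\perp=(DP_\star^\perp)^\top L^\dagger(DP_\star^\perp),\qquad P^\perp DP^\perp=-(DP^\perp)^\top L^{\star\dagger}(DP^\perp). \tag{18}$$

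Split $D=\mathcal P_{\mathcal T_\star}D+P_\star^\perp DP_\star^\perp$. Apply Assumption 2 to the first part and (16) to the second. Since $R/\sigma\le a_0/(2K)\le\gamma_\star/2$,

$$2\langle A,D\rangle\le2(1-\gamma_\star+R/\sigma)\|A\|\|D\|\le(1-\gamma_\star/2)d^2.$$

Therefore

$$\frac\mu2\|A-D\|^2\ge\frac{\mu\gamma_\star}4d^2=2a_0d^2. \tag{19}$$

Strong convexity at $\Theta^\star$ now gives the lower bound on $\Psi$.

For the upper bound, use (19), strong convexity at $\Theta$, and $G=PG+P^\perp GP+P^\perp GP^\perp$:

$$\begin{aligned}
\Psi+2a_0d^2&\le\langle G,A-D\rangle\\
&\le\|\mathcal P_\Omega G\|\|A\|+2\|PG\|\|D\|+|\langle G,P^\perp DP^\perp\rangle|\\
&\le\|G\|_P\,d+a_0d^2.
\end{aligned}$$

The last line uses Cauchy–Schwarz on the first two terms and (16)–(18) on the third. Hence $\Psi\le\|G\|_P\,d-a_0d^2\le\|G\|_P^2/(4a_0)$. ∎

### B.2 One iteration

**Lemma 5 (Descent).** *Use the parameters of Theorem 1. From a local pair with $d\le R/2$, the trial with $\tau=1$ is local, is accepted, and satisfies*

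$$\Psi^+\le\Psi-\frac\eta2\|G\|_P^2+\frac\eta2\zeta^2.$$

*Proof.* By (17), each entry of $S-\eta G_n$ is within $R/2+2\eta KR\le\beta_{\min}/4$ of the corresponding entry of $S^\star$. So $\mathcal H_{s_\star}$ acts on this matrix as $\mathcal P_\Omega$. If $\Omega$ is empty, this holds by definition.

Put $U=\mathcal P_\Omega G_n$, $V=2PG_n$, and $Q=\|G_n\|_P$, so that $Q^2=\|U\|^2+\|V\|^2$. Since $BH^{-1}B^\top=P$ and $BH^{-2}B^\top=L^\dagger=PL^\dagger P$, the update (3) becomes

$$S^+-S=-\eta U,\qquad L^+-L=\eta(V+V^\top)+\eta^2V^\top L^\dagger V. \tag{20}$$

By (17), $\eta\|V^\top L^\dagger\|_{\rm op}\le2\eta a_0\le1$ and $Q\le3\|G\|+\zeta\le4KR$. Consequently

$$\|S^+-S\|+\|L^+-L\|\le4\eta Q\le R/2.$$

The trial is therefore local, so it passes the rank and margin tests.

Now let $h$ be either $\ell_n$ or $\ell$, and put $X=\nabla h(\Theta)$. By (15), $\langle X,U+V+V^\top\rangle=\langle X,G_n\rangle_P$. By (16)–(17), $|\langle X,V^\top L^\dagger V\rangle|\le a_0Q^2$. Taylor's theorem and $\|\Theta^+-\Theta\|\le4\eta Q$ give

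$$\begin{aligned}
h(\Theta^+)-h(\Theta)&\le-\eta\langle X,G_n\rangle_P+(a_0+8K)\eta^2Q^2\\
&\le-\eta\langle X,G_n\rangle_P+\frac\eta2\|G_n\|_P^2\\
&=\frac\eta2\left(\|G_n-X\|_P^2-\|X\|_P^2\right).
\end{aligned} \tag{21}$$

For $h=\ell_n$, we have $X=G_n$, so the loss falls by at least $\eta Q^2/2$. Test (4) asks only for $\eta Q^2/4$, because $\|(B^+-B)H^{1/2}\|=\eta\|V\|$. The trial is thus accepted. For $h=\ell$, we have $G_n-X=E$, and (21) gives the stated bound. ∎

## C PROOF OF THEOREM 1

The initial pair is local, so it passes the starting checks. We show by induction that every iterate is local, with $d_t\le R/2$ and $\Psi_t\le a_0R^2/4$. For $t=0$, this is assumed.

Suppose it holds at time $t$. By Lemma 5, the first trial is accepted and the next iterate is local. Lemmas 4 and 5 together give (12), which can be written

$$\Psi_{t+1}\le(1-2\eta a_0)\Psi_t+2\eta a_0\cdot\frac{\zeta^2}{4a_0}.$$

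By (14), the right side is a convex combination of two numbers that are at most $a_0R^2/4$. Hence $\Psi_{t+1}\le a_0R^2/4$. Lemma 4 at the new iterate gives $d_{t+1}^2\le R^2/8$, which completes the induction.

Locality gives $\operatorname{rank}B_t=r_\star$ and $\Theta_t\succeq3mI/4$. It also gives the signed support, since $S_t\in\mathcal M_\Omega$ and $\|S_t-S^\star\|<\beta_{\min}$.

Finally, $0<\eta\omega\le2\eta a_0<1$ and $\Psi_t\ge0$, so (12) implies $\Psi_{t+1}\le\rho\Psi_t+2\eta\zeta^2$. Summing the geometric series proves (10). The bounds $a_0d_t^2\le\Psi_t$ and $\Psi_0\le Kd_0^2$ then prove (11). ∎

## D PROOFS OF THE CONSEQUENCES

*Proof of Corollary 2.* Appendices A–C use the noise condition only through $\zeta\le a_0R$. Iterating (12) gives the first bound in (13). The second follows from $2a_0d_t^2\le\Psi_t$ and $\Psi_0\le Kd_0^2$. ∎

*Proof of Corollary 3.* Put $w_S=\eta_S/\eta$ and $w_B=\eta_B/\eta$, both in $(0,1]$, and define

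$$\langle X,Y\rangle_w=w_S\langle\mathcal P_\Omega X,\mathcal P_\Omega Y\rangle+4w_B\langle PX,PY\rangle.$$

In the proof of Lemma 5, take $U=w_S\mathcal P_\Omega G_n$, $V=2w_BPG_n$, and $Q=\|G_n\|_w$. The thresholding argument and (20) remain valid. We also have

$$\|U\|^2+\|V\|^2\le Q^2\le\|G_n\|_P^2,\qquad \langle X,U+V+V^\top\rangle=\langle X,G_n\rangle_w,$$

and (4) again asks for a decrease of $\eta Q^2/4$. Hence the trial is local and accepted, and (21) holds for the weighted form.

Since $\|E\|_w\le\zeta$ and $\eta\|G\|_w^2\ge\eta_-\|G\|_P^2\ge4\eta_-a_0\Psi$, the stated recursion follows. Its fixed point is $\eta\zeta^2/(4\eta_-a_0)\le a_0R^2/4$, so the induction of Appendix C applies. ∎
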